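# The Price of Overturning a False Consensus Without Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beliefs about other people's answers can reveal the truth about a binary question when most respondents are wrong. Riley asked how much of this power survives when respondents cannot be paid and each wants to pull the poll's test statistic toward her own opinion. His numerically optimized mechanisms catch about a third of false majorities.

I study the same problem, with conditionally independent opinions, preferences linear in the statistic, and interim rationalizable play. Letting respondents wager their votes on their own side's share makes every false opinion strictly dominated. If all respondents know the opinion likelihoods and have confidence in their opinions bounded away from zero, the sign of the statistic attains the error exponent of the likelihood ratio test. The designer need not know the likelihoods.

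The price is a statistic with a wide range. Suppose large polls must find the state with unit margin whenever the likelihoods differ by at least $\Delta$ and any answer popular in both states has prior at least $\epsilon$. Over all compact continuous mechanisms, the least possible range is $\epsilon^{-(1+o(1))/(2\Delta)}$ as $\Delta\to0$. If respondents care only about the verdict, no such mechanism guarantees higher average accuracy than majority vote at any poll size, when both errors count equally and the likelihoods and the crowd's prior are independent and uniform.

## 1 Introduction

The people best placed to answer a contested question usually care how it is settled. A survey of economists about a tax, or of physicians about a treatment, is both a measurement and a chance to persuade. This is awkward for methods that look past the majority, such as the Bayesian truth serum (Prelec, 2004) and the surprisingly popular answer (Prelec et al., 2017). They need a mistaken majority to volunteer the predictions that expose it.

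Riley (n.d.a) turned this difficulty into a design problem. A poll outputs a number whose sign indicates the state. Each respondent wants to move the number toward her own opinion, there are no payments, and the designer knows nothing about the population's bias. Riley characterized the continuous, neutral, anonymous statistics of opinions and mean predictions that can be implemented in rationalizable strategies. In his simulations, the best ones found recover about a third of the gap between majority vote and the likelihood ratio test. This leaves open whether incentives make the remaining loss unavoidable.

In large polls they do not. Ask each respondent to claim a vote share for her side. Let bolder claims carry exponentially more weight, and let a vote lapse when its claim fails. Respondents then claim the share they expect *if they are right*. Suppose answer $A$ draws 90% support when true and 70% when false. Its supporters claim about 90% and its opponents about 30%. If the poll splits 70 to 30, the majority's votes lapse and the minority wins.

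I prove four results for this setting.

1. When all respondents know the likelihoods and have confidence in their opinions bounded away from zero, wagered votes reproduce the likelihood ratio test outside a window of tallies of width $O(n^{-1/2})$ (Theorem 1). No common prior is needed.
2. When beliefs come from a known finite set of two-state models, any test is the sign of an implementable statistic, except at ties and nearly unanimous polls (Theorem 2). This covers noisy predictions.
3. Exponential weights are unavoidable. For Bayesian crowds, I find the exact exponential order of the range a statistic needs, over all compact continuous mechanisms (Theorem 3).
4. If respondents care only about the verdict, majority vote is optimal among these mechanisms at every poll size (Theorem 4). The criterion is accuracy under worst-case rationalizable play, with equal weight on both states, averaged over uniform likelihoods and a uniform prior for the crowd.

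The last two results allow any messages, including higher-order beliefs. They rest on an envelope identity which shows that a mechanism has a fixed budget of discriminating power.

### 1.1 Related Literature

**Inference from Peer Predictions** Prelec et al. (2017) and Chen et al. (2021) recover the state from higher-order beliefs without knowing the information structure. Their respondents have no stake in the conclusion. Camara et al. (2025) have voters bet on the margin of an election, but for money. Riley (n.d.a) is the closest work. A companion paper (Riley, n.d.b), which I cite from memory, argues for majority rule among decision rules based on opinions and predictions. Theorem 4 imposes no such restriction on messages.

**Elicitation from Interested Experts** Gerardi et al. (2009) obtain honest reports in equilibrium by slightly distorting the decision. Schoenebeck and Tao (2021) and Deng et al. (2024) seek the alternative that an informed majority would prefer, which among partisans is just the majority opinion. Kattwinkel et al. (2026) connect incentive compatibility to zero-sum games for two factions with known allegiances and a known signal distribution. Here allegiance is itself the private signal, and its distribution is unknown.

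Several tools are borrowed. Rewards for self-chosen targets go back to Weitzman (1976). Layered incentives of very different sizes appear in Abreu and Matsushima (1992). McLennan (1998) observed that a team's optimum is an equilibrium. Lemma 2 combines the team-maxmin argument of von Stengel and Koller (1997) with an envelope argument in the spirit of Milgrom and Segal (2002).

## 2 Design Setting

The state is $\omega\in\{A,B\}$. Each of $n\ge2$ agents has a private opinion $x_i\in\{a,b\}$. Given the state, opinions are independent and equal $a$ with probability $q_\omega$, where $0<q_B<q_A<1$. Both likelihoods may lie on the same side of $1/2$. Write $\bar x$ for the share of agents holding $a$. An agent's *type* consists of her opinion and her belief about the other agents' types.

**Definition 1 (Mechanism).** *A mechanism consists of compact metric message spaces $M_i$ and a continuous output $g:M\to\mathbb R$, where $M=\prod_iM_i$. Agents with opinion $a$ maximize $\mathrm E[g]$, and agents with opinion $b$ minimize it.*

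Every finite mechanism qualifies. A mechanism is *anonymous* if permuting agents leaves $g$ unchanged. It is *neutral* if exchanging the labels $a$ and $b$ in all messages reverses the sign of $g$.

**Definition 2 (Interim Rationalizability).** *Begin with all messages. In each round, keep for each type the best replies to some conjecture about others' types and messages that agrees with her belief and uses only messages kept in the previous round. Conjectures may be correlated. A message is rationalizable if it is kept in every round.*

This is the concept of Dekel et al. (2007). The bounds in Sections 5 and 6 use only the following simple crowds.

**Definition 3 (Model).** *In the model $\theta=(\pi,q_A,q_B)$, it is common knowledge that agents give state $A$ prior probability $\pi\in(0,1)$, know the likelihoods, and update on their own opinions alone. A rationalizable play assigns each agent one rationalizable message for each of her two possible opinions.*

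The benchmark is the likelihood ratio test. Let
$$D(z\|c)=z\ln\frac zc+(1-z)\ln\frac{1-z}{1-c}.$$
Let $q^*\in(q_B,q_A)$ solve $D(q^*\|q_A)=D(q^*\|q_B)$, and call the common value $I$. The test favors $A$ when $\bar x>q^*$. Its two error probabilities sum to $e^{-nI+o(n)}$, and no test based on the opinions has a better exponent (Chernoff, 1952).

## 3 Test Statistics from Wagered Votes

Penalizing bad predictions invites sabotage, since an agent can join the other side and predict badly. The following mechanism avoids this because a vote never counts against the side it is cast for.

Each agent reports an opinion $y_i$ and a *claim* $c_i\in\{1/n,\dots,(n-1)/n\}$. If her side's reported share is $z$, her vote is discounted by
$$\ell(c,z)=\begin{cases}1&z\ge c,\\ \exp\big(-n^2D(z\|c)\big)&z<c.\end{cases}$$
Let $\bar y$ be the share reporting $a$. For a positive weight function $w$, the *wager statistic* is
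$$S=\frac1n\sum_{i:\,y_i=a}w(c_i)\,\ell(c_i,\bar y)-\frac1n\sum_{i:\,y_i=b}w(c_i)\,\ell(c_i,1-\bar y).\tag{1}$$
This mechanism is finite, neutral, and anonymous.

**Lemma 1.** *For any beliefs, every message with a false opinion is strictly dominated. An agent's rationalizable messages are exactly her true opinion paired with a claim maximizing $w(c)\,\mathrm E[\ell(c,Z)]$, where $Z$ is the share who truly hold her opinion. This remains so if $S$ is multiplied by a positive constant and a nondecreasing function of $\bar y$ is added.*

Distinct claims have distinct payoff schedules. The rationalizable message is therefore unique unless the belief about $Z$ lies on one of finitely many hyperplanes. The results below hold however ties are broken.

Accuracy requires some link between beliefs and facts.

**Definition 4 (Informed Agents).** *An agent is $(\delta,\rho)$-informed if*

1. *she believes others' opinions are independent given the state, with subjective likelihoods $q_B^i\le q_A^i$;*
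2. *she gives probability at least $\delta$ to the state she endorses; and*
3. *her likelihood for that state is within $\rho$ of the true one.*

Agents may have different priors, further private information, and arbitrary views about one another's beliefs.

**Theorem 1.** *Let $w(c)=e^{c\sqrt n}$. For each $\delta\in(0,1/2)$ there is a constant $C$ such that the following holds for all $n$, all $\rho\ge0$, and all $\delta\le q_B<q_A\le1-\delta$. If every agent is $(\delta,\rho)$-informed, then at every profile of rationalizable messages,*
$$\operatorname{sign}S=\operatorname{sign}(\bar x-q^*)\quad\text{whenever}\quad|\bar x-q^*|>C\big(\rho+n^{-1/2}\big).$$
*In particular, for fixed likelihoods and $\rho=O(n^{-1/2})$, the sign of $S$ fails to match the state with probability at most $e^{-nI+O(\sqrt n)}$.*

The mechanism depends only on $n$. In every model of Definition 3 it overturns a false consensus, and confirms a true one, with probability tending to one. It falls outside Riley's characterization because the best claim is not a function of the agent's mean prediction.

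## 4 Test Statistics with a Prescribed Sign

Theorem 1 needs every agent to be informed, and one badly mistaken agent can reverse the sign. Riley's *meta-knowledge* assumption allows much more noise. Predictions $p_i$ of the support for $a$ are drawn independently from a distribution $F_a$ or $F_b$ according to opinion. The assumption is that, for a given distance $d$, the mean of $d(q_\omega,p_i)$ is strictly smaller among agents whose opinion matches $\omega$.

A second construction handles this case. It places the incentives on nearly unanimous polls, leaving the sign free everywhere else. Say an agent has *outlook* $\mu$ if she believes that a number $r$ is drawn from $\mu$ and that each other agent then shares her opinion independently with probability $r$. An agent with a subjective two-state model has an outlook with at most two atoms.

**Theorem 2.** *Let $n\ge8$, and suppose outlooks lie in a known finite set $\Lambda$ of distributions on $(0,1)$, each with at most two atoms. For every test $\phi:(\{a,b\}\times\Lambda)^n\to\{-1,0,1\}$, there is a finite mechanism such that*

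1. *each type has a unique rationalizable message, and*
2. *the resulting output has sign $\phi(x,\mu)$ whenever $\phi(x,\mu)\ne0$ and each opinion has at least four holders.*

*The mechanism is neutral and anonymous if $\phi$ is.*

An agent's opinion and outlook determine her prediction, so $\phi$ may be the surprisingly popular answer. It may also be the test favoring the side with the smaller average of $d(\bar x,p_i)$. For fixed $\Lambda$ and continuous $d$, the law of large numbers shows that this test is correct with probability tending to one under meta-knowledge. The excluded polls have vanishing probability.

## 5 Optimal Stakes

Both constructions can decide one poll by a tiny margin while threatening an enormous margin in another. This matters when the output moves something bounded, such as a share of a budget. I now ask how large that ratio must be.

Fix $\Delta\in(0,1/2)$ and $\epsilon\in(0,1)$. Let $\Theta(\Delta,\epsilon)$ contain the models with $q_A-q_B\ge\Delta$ in which an answer that is popular in both states has prior at least $\epsilon$. That is, $\pi\ge\epsilon$ if $q_B\ge1/2$, and $1-\pi\ge\epsilon$ if $q_A\le1/2$.

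**Definition 5 (Stakes).** *A sequence of $n$-agent mechanisms resolves $\Theta(\Delta,\epsilon)$ with stakes $R$ if $|g_n|\le R$ and, in each model of $\Theta(\Delta,\epsilon)$,*
$$\Pr(g_n\ge1\mid A)\to1\quad\text{and}\quad\Pr(g_n\le-1\mid B)\to1$$
*uniformly over rationalizable plays. Let $R^*(\Delta,\epsilon)$ be the infimum of such $R$.*

The mechanisms need not be neutral or anonymous, elicit honest opinions, or have unique outcomes. To bound all of them at once, view the poll as a contest between two teams.

Let $\sigma=(\sigma_i)$ list a distribution over $M_i$ for each agent, and let $\tau\in M$. Write $h_q(\sigma,\tau)$ for the expected output when agents independently send a draw from $\sigma_i$ with probability $q$ and send $\tau_i$ otherwise. For given likelihoods, define
$$H_\pi=\pi h_{q_A}+(1-\pi)h_{q_B},\qquad V(\pi)=\max_\sigma\min_\tau H_\pi(\sigma,\tau),\qquad v(q)=\max_\sigma\min_\tau h_q(\sigma,\tau).$$
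Compactness and continuity ensure that the extrema are attained. The function $V$ is Lipschitz on $[0,1]$ with constant $2\max|g|$. It satisfies $V(0)=v(q_B)$ and $V(1)=v(q_A)$.

**Lemma 2.** *Every mechanism has the following properties.*

1. *The function $v$ is nondecreasing, and $V(\pi)\ge v(q_B)$ for all $\pi$.*
2. *If $V$ is differentiable at $\pi\in(0,1)$, there is a distribution over rationalizable plays of the model $(\pi,q_A,q_B)$ under which*
$$\mathrm E[g\mid A]=V(\pi)+(1-\pi)V'(\pi),\qquad \mathrm E[g\mid B]=V(\pi)-\pi V'(\pi).\tag{2}$$

By (2), a negative expected output in state $B$ forces $V(\pi)/\pi$ to increase. As $\pi$ runs from $\epsilon$ to $1$, a positive value must therefore grow by a factor of $1/\epsilon$. This growth compounds over successive intervals of likelihoods.

**Theorem 3.** *For all $\Delta\in(0,1/2)$ and $\epsilon\in(0,1)$,*
$$\epsilon\cdot\epsilon^{-1/(2\Delta)}\;\le\;R^*(\Delta,\epsilon)\;\le\;\frac3\Delta\,\epsilon^{-1/(2\Delta)}.$$
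*The upper bound is achieved by a rescaled wager statistic with a bonus for the majority.*

## 6 Mechanisms That Announce a Verdict

Suppose now that agents care only about which answer is announced. Then $g\in[0,1]$ is the probability of announcing $A$. Define the *guaranteed accuracy* in a model by
$$\operatorname{Acc}(\theta)=\inf_{\text{rationalizable plays}}\tfrac12\big(\mathrm E[g\mid A]+\mathrm E[1-g\mid B]\big).$$
The two states count equally, whatever the crowd believes. Integrals of $\operatorname{Acc}$ may be read as upper integrals, so measurability plays no role.

**Theorem 4.** *For every $n$ and every mechanism with outputs in $[0,1]$:*

1. *There is a nondecreasing $v:[0,1]\to[0,1]$ such that, for all $q_B<q_A$,*
$$\int_0^1\operatorname{Acc}(\pi,q_A,q_B)\,d\pi\le\frac12+\frac{v(q_A)-v(q_B)}2.$$
2. *For $\Delta\in(0,1/2)$, the infimum of $\operatorname{Acc}$ over models with $q_A-q_B\ge\Delta$ is at most $\frac12+\frac{\Delta}{2(1-\Delta)}$.*
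3. *Suppose $\pi$ is uniform and independent of $(q_A,q_B)$. Suppose the likelihoods have marginal densities with $f_B(q)=f_A(1-q)$ and $f_A\ge f_B$ on $[1/2,1]$. Then the mean of $\operatorname{Acc}$ is at most the mean accuracy of sincere majority vote.*

Part 3 includes likelihoods uniform on $\{q_A>q_B\}$, the distribution in Riley's simulations. Its bound is tight: following a random voter with arbitrarily small probability, and the majority otherwise, makes sincere voting strictly dominant. Part 2 is tight to first order in $\Delta$, because following a random voter always has accuracy at least $(1+\Delta)/2$.

## 7 Conclusion

Whether unpaid partisans can be led to expose a false consensus depends on what they care about. When they value the strength of the conclusion and know the likelihoods, a simple wager achieves the optimal error exponent. Any mechanism that succeeds across the Bayesian crowds of Section 5 needs exponentially large stakes. When partisans value only the verdict, eliciting beliefs adds nothing to majority vote under the average of Theorem 4.

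Two questions remain open. One is whether the stakes of Theorem 3 suffice when a fixed fraction of agents is badly misinformed. The other is which verdict mechanism is best when the designer has information about the crowd's prior.

## Appendix

I use Pinsker's inequality $D(z\|c)\ge2(z-c)^2$ and the following bound of Hoeffding (1963). If $nY\sim\mathrm{Bin}(n,r)$, then $\Pr(Y\ge z)\le e^{-nD(z\|r)}$ for $z\ge r$, and $\Pr(Y\le z)\le e^{-nD(z\|r)}$ for $z\le r$. A *ballot* is one term $w(c_i)\ell(c_i,\cdot)$ of (1).

**Proof of Lemma 1.** The discount $\ell(c,z)$ is positive and nondecreasing in $z$. Fix the other messages and change agent $i$'s message from $(b,c')$ to $(a,c)$. The other $a$ ballots weakly rise and the other $b$ ballots weakly fall. Her own contribution changes from negative to positive. So $S$ strictly increases, and false opinions are strictly dominated for both kinds of agent.

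After the first round, all reported opinions are true. An agent's claim affects only her own ballot, whose expectation is then $w(c)\mathrm E[\ell(c,Z)]$ under every remaining conjecture. Her best replies are thus the same in every later round. Rescaling, or adding a nondecreasing function of $\bar y$, preserves both steps. ∎

**Proof of Theorem 1.**

*Step 1: Locating the claims.* Fix an agent. Let $r$ be her probability that another agent agrees with her if she is right, so $r=q_A^i$ or $r=1-q_B^i$. If she is right, she believes $nZ\sim1+\mathrm{Bin}(n-1,r)$. This variable can be coupled with $nY\sim\mathrm{Bin}(n,r)$ so that $Y\le Z\le Y+1/n$. If she is wrong, $Z$ is stochastically smaller. Put $W(c)=e^{(c-r)\sqrt n}\,\mathrm E[\ell(c,Z)]$, which her claim maximizes.

Let $c_0$ be the largest claim at most $r-n^{-1/2}$, or $1/n$ if there is none. Then $c_0\ge r-2n^{-1/2}$ and $\Pr(Z\ge c_0)\ge\delta(1-e^{-2})\geq\delta/2$. Hence $\max W\ge\delta e^{-2}/2$.

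Write an arbitrary claim as $c=r+t/\sqrt n$. Always $W(c)\le e^t$. For $t\ge2$, the event $Z\ge r+t/(2\sqrt n)$ has probability at most $e^{-(t-2)^2/2}$. Outside that event, $\ell(c,Z)\le e^{-nt^2/2}$. Thus
$$W(c)\le2e^{\,t-(t-2)^2/2}\qquad(t\ge2).$$
These upper bounds vanish as $t\to-\infty$ and $t\to+\infty$, respectively. Every optimal claim therefore has $|t|\le\gamma$ for some $\gamma\ge1$ depending only on $\delta$.

Set $\eta=\rho+\gamma/\sqrt n$. Each $a$ agent claims some $\alpha$ with $|\alpha-q_A|\le\eta$. Each $b$ agent claims some $1-\beta$ with $|\beta-q_B|\le\eta$.

*Step 2: Comparing the ballots.* Let $\lambda(q)=\ln\frac q{1-q}$, so that $\lambda'\ge4$. Direct calculation gives
$$D(z\|\beta)-D(z\|\alpha)=\big(\lambda(\alpha)-\lambda(\beta)\big)\big(z-m(\alpha,\beta)\big),\tag{3}$$
where
$$m(\alpha,\beta)=\int_0^1\lambda^{-1}\big(s\lambda(\alpha)+(1-s)\lambda(\beta)\big)\,ds.$$
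The function $m$ is smooth on $(0,1)^2$, and $m(q_A,q_B)=q^*$. Let $L\ge1$ be a Lipschitz constant for $m$ on $[\delta/2,1-\delta/2]^2$ in the maximum norm. Put $K=\max\{L+1,2/\delta\}$.

Suppose $\bar x>q^*+K\eta$. Then $K\eta<1$, so $\eta<\delta/2$ and every pair $(\alpha,\beta)$ lies in that square. There is at least one $a$ agent; fix her claim $\alpha$. For any $b$ agent, $\bar x-\beta>(K-1)\eta\ge\eta$, so her discount is $\exp(-n^2D(\bar x\|\beta))$. There are two cases.

- If $\alpha\le\bar x$, the $a$ ballot is undiscounted and $D(\bar x\|\beta)\ge2\eta^2$.
- If $\alpha>\bar x$, then $\alpha-\beta\ge\eta$ and $\bar x-m(\alpha,\beta)\ge(K-L)\eta\ge\eta$. By (3), $D(\bar x\|\beta)-D(\bar x\|\alpha)\ge4\eta^2$.

We have $\eta^2\ge1/n$, and weights differ by a factor of at most $e^{\sqrt n}$. In either case, each $b$ ballot is at most $e^{\sqrt n-2n}<1/n$ times the chosen $a$ ballot. Hence $S>0$. The case $\bar x<q^*-K\eta$ is symmetric, so $C=K\gamma$ works.

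Finally, let $\rho=O(n^{-1/2})$. An error in state $A$ requires $\bar x\le q^*+O(n^{-1/2})$. By Hoeffding's bound this has probability at most $e^{-nI+O(\sqrt n)}$. The same argument applies in state $B$. ∎

**Proof of Theorem 2.** For $j=0,\dots,3$, let $Q_j(\mu)>0$ be the probability under outlook $\mu$ that at most $j$ other agents disagree. Distinct outlooks have non-proportional vectors $Q(\mu)\in\mathbb R^4$. Indeed, if $Q(\mu)=cQ(\mu')$, taking successive differences gives
$$\int r^{n-1}\Big(\frac{1-r}r\Big)^j\,d(\mu-c\mu')(r)=0\qquad(j=0,\dots,3).$$
The signed measure has at most four atoms, with distinct values of $(1-r)/r$. Invertibility of the Vandermonde matrix yields $\mu=c\mu'$, and hence $\mu=\mu'$.

Each agent sends two opinions and an outlook, $(y_i,y_i',\nu_i)$. Let $k_i=\#\{l:y_l\ne y_i\}$, and define the spherical score
$$u_i=\mathbb 1(y_i'=y_i)\sum_{j=0}^3\frac{Q_j(\nu_i)}{\|Q(\nu_i)\|_2}\,\mathbb 1(k_i\le j).$$
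For a small $\eta>0$, the output is
$$g=\sum_{i:\,y_i=a}u_i-\sum_{i:\,y_i=b}u_i+\eta\Big(\phi(y',\nu)+\bar y-\frac12\Big).$$

Change $y_i$ from $b$ to $a$, holding everything else fixed. No signed score decreases and $\phi$ is unchanged, so $g$ rises by at least $\eta/n$. Thus $y=x$ after the first round.

Given $y=x$, the pair $(y_i',\nu_i)$ affects only $u_i$ and $\phi$. The expectation of $u_i$ is zero if $y_i'\ne x_i$. Otherwise it is $\langle Q(\nu_i),Q(\mu_i)\rangle/\|Q(\nu_i)\|_2$. By Cauchy–Schwarz, $(x_i,\mu_i)$ is the unique maximizer. Since $\Lambda$ is finite, we can choose $\eta$ so that every other pair loses more than $2\eta$, which the term $\eta\phi$ cannot make up. Only the honest message survives the second round.

If each opinion has at least four holders, all scores vanish. Since $|\bar y-1/2|<1$, the sign of $g$ is then $\phi(x,\mu)$ whenever this is nonzero. The formula for $g$ inherits neutrality and anonymity from $\phi$. ∎

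**Proof of Lemma 2.**

*Part 1.* Let $q<q'$, let $\sigma$ attain $v(q)$, and put $s=(q'-q)/(1-q)$. For any $\tau$, identifying $\tau_i$ with a point mass,
$$q'\sigma_i+(1-q')\tau_i=q\sigma_i+(1-q)\big(s\sigma_i+(1-s)\tau_i\big).$$
Messages are independent across agents, so $h_{q'}(\sigma,\tau)$ is an average of values $h_q(\sigma,\tilde\tau)$ over $\tilde\tau\in M$. It is therefore at least $v(q)$. This proves that $v$ is nondecreasing. Taking $(q,q')=(q_B,q_A)$ shows that a single $\sigma$ guarantees $v(q_B)$ in both states, so $V(\pi)\ge v(q_B)$.

*Part 2.* Let $\sigma$ attain $V(\pi)$, and let $T\subseteq M$ be the compact set of minimizers of $H_\pi(\sigma,\cdot)$. For a list $\zeta=(\zeta_i)$ of distributions and $s\in[-1,1]$, define
$$G(\zeta,s;\tau)=\sum_i\big[H_\pi((\zeta_i,\sigma_{-i}),\tau)-H_\pi(\sigma,\tau)\big]+s\big[h_{q_A}(\sigma,\tau)-h_{q_B}(\sigma,\tau)-V'(\pi)\big].$$
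Put $\sigma_i^t=(1-t)\sigma_i+t\zeta_i$. The expression $H_{\pi+ts}(\sigma^t,\tau)$ is a polynomial in $t$ whose coefficients are bounded uniformly in $\tau$. So, uniformly in $\tau$ as $t\downarrow0$,
$$H_{\pi+ts}(\sigma^t,\tau)-V(\pi+ts)=\big[H_\pi(\sigma,\tau)-V(\pi)\big]+t\,G(\zeta,s;\tau)+o(t).\tag{4}$$

Suppose $G(\zeta,s;\cdot)$ were positive on all of $T$. It would then exceed a positive constant on an open neighborhood of $T$. The bracket in (4) is nonnegative everywhere and, by compactness, exceeds a positive constant outside that neighborhood. For small $t$, (4) would be positive for all $\tau$, contradicting the definition of $V(\pi+ts)$. Hence $\min_{\tau\in T}G(\zeta,s;\tau)\le0$ for every $(\zeta,s)$.

Extend $G$, $H_\pi$ and $h_q$ linearly to distributions $\nu$ on $T$. In the weak topology, the pairs $(\zeta,s)$ and the distributions $\nu$ form compact convex sets, and $G$ is affine and continuous in each of these two arguments. Max and min can therefore be exchanged (Sion, 1958). This gives a single $\nu$ with
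$$G(\zeta,s;\nu)\le0\quad\text{for all }(\zeta,s).\tag{5}$$
Taking $\zeta=\sigma$ and $s=\pm1$ gives $h_{q_A}(\sigma,\nu)-h_{q_B}(\sigma,\nu)=V'(\pi)$. Also $H_\pi(\sigma,\nu)=V(\pi)$, since $\nu$ is supported on $T$. Solving these two equations gives (2) for the random play in which the messages for opinion $a$ are drawn independently from the $\sigma_i$ and the messages for opinion $b$ are drawn jointly from $\nu$.

It remains to show that these messages are rationalizable. The function $H_\pi$ is the ex ante expected output in the model. Agent $i$ holds each opinion with positive probability, and $\sigma_i$ matters only when $x_i=a$, while $\tau_i$ matters only when $x_i=b$. Optimizing $H_\pi$ over either coordinate is thus the same as choosing an interim best reply for the corresponding type.

In (5), take $s=0$ and let $\zeta$ differ from $\sigma$ only for agent $i$. This shows that $\sigma_i$ is optimal against $(\sigma_{-i},\nu)$. By continuity, every message in its support is a best reply for type $(i,a)$. Each $\tau\in T$ minimizes $H_\pi(\sigma,\cdot)$, so $\tau_i$ is a best reply for type $(i,b)$ against $(\sigma_{-i},\tau_{-i})$. All these conjectures use only the supports of the $\sigma_j$ and the coordinate projections of $T$. By induction, those sets survive every round of Definition 2. ∎

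**Proof of Theorem 3.**

*Lower bound.* Suppose $(g_n)$ resolves $\Theta(\Delta,\epsilon)$ with stakes $R$, and let $V_n,v_n$ be the value functions. Put $U(q)=\liminf_n v_n(q)+1$, so that $U\le R+1$.

Fix $q_A\in(1/2,1)$ and $q_B=q_A-\Delta$. The model $(\pi,q_A,q_B)$ lies in $\Theta(\Delta,\epsilon)$ for every $\pi\in[\epsilon,1)$. At almost every such $\pi$, all the $V_n$ are differentiable. At these points, (2) and Definition 5 give
$$\liminf_nV_n(\pi)\ge\pi-(1-\pi)R,\qquad\liminf_n\big(\pi V_n'(\pi)-V_n(\pi)-1\big)\ge0.$$
The $V_n$ are $2R$-Lipschitz, so letting $\pi\to1$ in the first inequality shows that $U(q_A)\ge2$. By absolute continuity,
$$v_n(q_A)+1-\frac{V_n(\epsilon)+1}{\epsilon}=\int_\epsilon^1\frac{\pi V_n'(\pi)-V_n(\pi)-1}{\pi^2}\,d\pi.$$
The integrands are uniformly bounded. By Fatou's lemma, the right side has nonnegative lower limit. Lemma 2 gives $V_n(\epsilon)\ge v_n(q_B)$, and so
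$$U(q_A)\ge U(q_A-\Delta)/\epsilon.$$

Let $k=\lceil1/(2\Delta)\rceil-1$. Since $k\Delta<1/2$, we can choose $q_0>1/2$ with $q_0+k\Delta<1$. Iterating from $U(q_0)\ge2$ gives $R+1\ge2\epsilon^{-k}$. Hence $R\ge\epsilon^{-k}\ge\epsilon^{1-1/(2\Delta)}$.

*Upper bound.* Use (1) with $w(c)=\epsilon^{-\max\{c-1/2,\,0\}/\Delta}$, and let
$$g_n=\frac2\Delta S+\operatorname{sign}\Big(\bar y-\frac12\Big).$$
Then $|g_n|\le\frac3\Delta\epsilon^{-1/(2\Delta)}$, and Lemma 1 applies.

Fix a model in $\Theta(\Delta,\epsilon)$ and an opinion. Let $\kappa$ be the posterior probability that this opinion is right. Let $r>r'$ be the probabilities that another agent shares it when it is right and when it is wrong. I claim that every sequence $c_n$ of optimal claims satisfies

- (i) $\mathrm E[\ell(c_n,Z)\mid\text{right}]\to1$, and
- (ii) $\mathrm E[\ell(c_n,Z)\mid\text{wrong}]\to0$, provided $\kappa w(r)>w(r')$.

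Consider any subsequence along which $c_n\to c$ and the two expectations converge, say to $l$ and $l'$. By the law of large numbers and Pinsker's inequality, $l=1$ if $c<r$, $l=0$ if $c>r$, and $l'=0$ if $c>r'$. Comparing with claims that converge to a point just below $r$, and letting that point rise to $r$, gives
$$w(c)\big(\kappa l+(1-\kappa)l'\big)\ge\kappa w(r).\tag{6}$$
This excludes $c>r$. If $c=r$, then $l'=0$ and (6) forces $l=1$. This proves (i). If $c\le r'$, the left side of (6) is at most $w(r')$. Under the proviso in (ii) we must therefore have $c>r'$, and so $l'=0$.

Since (i) and (ii) hold for every sequence, they hold uniformly over optimal claims. The estimates below are thus uniform over rationalizable plays, and $o(1)$ denotes convergence in probability. By symmetry it suffices to treat state $A$. By (i), Markov's inequality, and $w\ge1$, the first term of (1) is at least $q_A-o(1)$.

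Suppose $q_A>1/2$. With probability tending to one, $1-\bar x\le1/2-\xi$ for a fixed $\xi>0$. A $b$ ballot with claim at most $1/2$ is at most one. Any other $b$ ballot is at most $w(1)e^{-2n^2\xi^2}$, which is eventually below one. Thus $S\ge2q_A-1-o(1)$ and the majority bonus is $+1$. So $g_n\ge1$ with probability tending to one.

Suppose $q_A\le1/2$. For $b$ agents, $r'=1-q_A\ge1/2$ and $r-r'\ge\Delta$, so $w(r)/w(r')\ge1/\epsilon$. Their posterior satisfies $\kappa>1-\pi\ge\epsilon$. By (ii) and the boundedness of $w$, the second term of (1) is $o(1)$. Hence $g_n\ge2q_A/\Delta-1-o(1)$. Since $q_A>\Delta$, again $g_n\ge1$ with probability tending to one. ∎

**Proof of Theorem 4.**

*Part 1.* By (2), $\operatorname{Acc}(\pi,q_A,q_B)\le\frac12+\frac12V'(\pi)$ for almost every $\pi$. Integrate, using $V(1)-V(0)=v(q_A)-v(q_B)$. Lemma 2 shows that $v$ is nondecreasing.

*Part 2.* Let $k=\lceil1/\Delta\rceil-1$, and choose $k+1$ points of $(0,1)$ spaced $\Delta$ apart. The $k$ increments of $v$ between them sum to at most one. One increment is therefore at most $1/k\le\Delta/(1-\Delta)$. Apply Part 1 to that pair.

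*Part 3.* Write $\mathrm E_q$ for expectation when opinions independently equal $a$ with probability $q$. For any $q<q'$, there is a rule $\phi:\{a,b\}^n\to[0,1]$ with
$$\mathrm E_q[\phi]\le v(q)\quad\text{and}\quad\mathrm E_{q'}[\phi]\ge v(q').\tag{7}$$
To obtain it, let $\sigma$ attain $v(q')$, let $\tau$ minimize $h_q(\sigma,\cdot)$, and let $\phi(x)$ be the expected output of $(\sigma,\tau)$ at opinions $x$.

Let $\psi$ be a quota rule, which announces $A$ above a cutoff in $\bar x$, announces $B$ below it, and may randomize at the cutoff. Choose it so that $\mathrm E_{1/2}[\psi]=v(1/2)$. For $q>1/2$, the likelihood ratio of $q$ to $1/2$ increases in $\bar x$. By the Neyman–Pearson lemma, $\psi$ maximizes $\mathrm E_q[\phi]$ among rules with $\mathrm E_{1/2}[\phi]\le v(1/2)$. Then (7), for the pair $(1/2,q)$, gives $v(q)\le\mathrm E_q[\psi]$. For $q<1/2$, use (7) for the pair $(q,1/2)$ and apply the same argument to $1-\phi$ and $1-\psi$. This gives $v(q)\ge\mathrm E_q[\psi]$.

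The difference $f_A-f_B$ is nonnegative above $1/2$ and nonpositive below it. Therefore
$$\mathrm E[v(q_A)-v(q_B)]=\int_0^1v(q)\big(f_A(q)-f_B(q)\big)dq\le\int_0^1\mathrm E_q[\psi]\big(f_A(q)-f_B(q)\big)dq.$$
By Part 1, the mean of $\operatorname{Acc}$ is at most the mean accuracy of $\psi$ under sincere voting.

In the last integral, a profile $x$ with $j$ opinions equal to $a$ contributes $\psi(x)$ times
$$\int_{1/2}^1\big(f_A(q)-f_B(q)\big)\big(q^j(1-q)^{n-j}-q^{n-j}(1-q)^j\big)\,dq.$$
This coefficient is nonnegative for $j\ge n/2$ and nonpositive for $j\le n/2$. Replacing $\psi$ by majority vote can therefore only raise the mean accuracy. ∎

## Bibliography

Abreu, D. and Matsushima, H. 1992. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica 60*, 993–1008.

Camara, M., Immorlica, N., and Lucier, B. 2025. Eliciting informed preferences. arXiv:2505.19570.

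Chen, Y.-C., Mueller-Frank, M., and Pai, M. M. 2021. The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666, revised 2026.

Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics 23*, 493–507.

Dekel, E., Fudenberg, D., and Morris, S. 2007. Interim correlated rationalizability. *Theoretical Economics 2*, 15–40.

Deng, X., Tao, B., and Wang, Y. 2024. Aggregation of antagonistic contingent preferences: When is it possible? arXiv:2410.08127.

Gerardi, D., McLean, R., and Postlewaite, A. 2009. Aggregation of expert opinions. *Games and Economic Behavior 65*, 339–371.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

Kattwinkel, D., Niemeyer, A., Preusser, J., and Winter, A. 2026. Eliciting information from opposing factions. arXiv:2205.10910.

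McLennan, A. 1998. Consequences of the Condorcet jury theorem for beneficial information aggregation by rational agents. *American Political Science Review 92*, 413–418.

Milgrom, P. and Segal, I. 2002. Envelope theorems for arbitrary choice sets. *Econometrica 70*, 583–601.

Prelec, D. 2004. A Bayesian truth serum for subjective data. *Science 306*, 462–466.

Prelec, D., Seung, H. S., and McCoy, J. 2017. A solution to the single-question crowd wisdom problem. *Nature 541*, 532–535.

Riley, B. n.d.a. Incentive-compatible inference from subjective opinions without common belief systems. Manuscript, University of Illinois at Urbana-Champaign.

Riley, B. n.d.b. Mechanisms for making accurate decisions in biased crowds. Working paper.

Schoenebeck, G. and Tao, B. 2021. Wisdom of the crowd voting: Truthful aggregation of voter information and preferences. In *Advances in Neural Information Processing Systems 34*.

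Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics 8*, 171–176.

von Stengel, B. and Koller, D. 1997. Team-maxmin equilibria. *Games and Economic Behavior 21*, 309–321.

Weitzman, M. L. 1976. The new Soviet incentive model. *Bell Journal of Economics 7*, 251–257.
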